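\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\BG}{\mu_{BG}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\title{Unadjusted Hamiltonian MCMC with\\ Exactly Invariant Randomized Time Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized time integrator is constructed for which unadjusted Hamiltonian Monte Carlo has no asymptotic bias, at any step size $h$. It adds a random number of small impulses to a Verlet step, uses gradient evaluations only, and involves neither a Metropolis filter nor velocity flips. For targets $\mu(dx)\propto e^{-U(x)}dx$ on $\R^d$ with $U$ merely $L$-gradient Lipschitz, and for $h\le (Ld)^{-1/2}$, a step from equilibrium costs at most seven gradient evaluations on average, and the $L^2$-error relative to the Hamiltonian flow is $O(d^{1/2}(L^{1/2}h)^{3/2})$. This is the accuracy of the biased stratified Monte Carlo integrator of Bou-Rabee and Marsden, and no gradient-based integrator does better. The proof rests on a dimension-free velocity averaging inequality. The same method shows that Verlet itself has this accuracy in equilibrium, whereas no one-to-one deterministic gradient-based integrator is exactly invariant. In equilibrium, therefore, randomization does not improve the order, but it can remove the bias entirely.
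\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) samples from $\mu(dx)\propto e^{-U(x)}dx$ by following the flow of $H(x,v)=U(x)+|v|^2/2$ from a Gaussian initial velocity. The flow preserves the Boltzmann--Gibbs measure $\BG=\mu\otimes\N(0,I_d)$. The usual time integrators do not, and so unadjusted HMC (uHMC) has an asymptotic bias.

Bou-Rabee and Marsden \cite{BM} studied this bias for rough targets, where $\nabla U$ is Lipschitz and nothing more is assumed. Their stratified Monte Carlo (sMC) integrator evaluates the force at a random point of each time step. It has $L^2$-order $3/2$, which leads to a bias of order at most $h^{3/2}$. This paper determines how much randomization of the integrator can achieve in the same setting.

\subsection{State of the Art}

The sMC integrator is a Hamiltonian counterpart of the randomized midpoint method of Shen and Lee \cite{SL}, whose strong order is optimal for underdamped Langevin dynamics \cite{CLW}. Higher order versions exist for smoother potentials \cite{BK}. The standard bound for Verlet on rough targets is of first order \cite{BS}. All of these schemes are biased. For randomized midpoint Langevin Monte Carlo, the bias forces $h\lesssim d^{-1/3}$ even on a Gaussian target \cite{mid}.

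There are three known routes to exact invariance. The first is a Metropolis filter. It uses values of $U$, and each rejection flips the velocity, which is an error of order one in the trajectory \cite{BV}. The second is a deterministic integrator that conserves both energy and volume \cite{EV}. Theorem~\ref{thm:complexity} below shows that an invertible map of this kind cannot be computed from finitely many gradient evaluations alone.

The third route is through piecewise deterministic processes such as the bouncy particle and boomerang samplers \cite{BPS,Boom}. These use gradients only, but they are not approximations of the Hamiltonian flow. The work closest to ours is that of Monmarch\'e, Rousset and Zitt \cite{MRZ}. They construct exactly invariant velocity jump processes and prove convergence in law to the flow, without a rate. Their formal expansion of the generator contains a diffusion term of first order in the step parameter, which corresponds to pathwise order $1/2$.

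This leaves the following question. \emph{Can a randomized time integrator that uses only gradients have zero asymptotic bias and still be as accurate as the sMC integrator?} We show that it can.

\subsection{Short Summary of Main Results}

Write $F=-\nabla U$ and $a^+=\max(a,0)$. Algorithm~\ref{alg} gives one step of the proposed \emph{balanced Verlet} (bV) integrator.

\begin{algo}[bV step of size $h$ from $(x,v)$]\label{alg}\leavevmode
\begin{enumerate}
\item Put $\ell=h/2$, $y=x+\ell v$, $z_*=\ell F(y)$, $z=-v$ and $\theta=0$. Draw $w\sim\N(0,I_d)$.
\item Put $R=L\ell^2(|z-z_*|^2+|w|^2+|z_*|^2)$. Let $\tau$ be the minimum of $\pi-\theta$ and an exponential variable with rate $R+(2\pi)^{-1/2}$. Add $\tau$ to $\theta$, and update
\[
(z,w)\leftarrow\big(z_*+(z-z_*)\cos\tau+w\sin\tau,\ \ w\cos\tau-(z-z_*)\sin\tau\big).
\]
If $\theta=\pi$, stop and return $(x',v')=(y+\ell z,\,z)$.
\item Draw $G\in\R$ with density proportional to $(g^++R)e^{-g^2/2}$, and evaluate $r=\ell F(y+\ell z)-z_*$. With probability $(G-w\cdot r)^+/(G^++R)$, apply the impulse
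\begin{equation}\label{eq:impulse}
w\leftarrow w+\frac{2\,(G-w\cdot r)}{1+|r|^2}\,r .
\end{equation}
Return to Step 2.
\end{enumerate}
\end{algo}

If no impulse is applied, then $v'=v+hF(y)$ and the step is one of position Verlet. The impulses have size of order $h^2$. They form a Monte Carlo estimate of the part of the force that Verlet does not see. Their dependence on $w\cdot r$ acts as a friction that exactly offsets the noise in this estimate.

The construction combines two existing ideas. The half turn of $(z,w)$ at fixed $y$, alternated with a reflection of $y$ through the position, comes from the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang \cite{prox}. That sampler uses ordinary bounces, which change $w$ by an amount of order one. We replace them by the jumps of \cite[Lemma 3.3]{MRZ}, applied to the residual force $r$. Our contribution is to turn these into a time integrator and to prove that it has optimal accuracy.

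Theorem~\ref{thm:inv} states that the bV step preserves $\BG$ for every $h>0$. Theorem~\ref{thm:acc} states that for $Lh^2d\le1$ and $LT^2\le1/8$, the $L^2$-error in position at time $T$, starting from $\BG$, is at most
\begin{equation}\label{eq:intro}
C\,d^{1/2}L^{1/4}h^{3/2},
\end{equation}
with $C$ universal. The sMC analysis does not give this, because the mean force in a bV step is a Gaussian smoothing of $F$, and it differs from $F$ at first order. The missing half order comes from the random initial velocity, through Lemma~\ref{lem:avg}. By the same mechanism, plain Verlet also satisfies \eqref{eq:intro} (Theorem~\ref{thm:verlet}).

Elementary lower bounds complete the picture (Theorem~\ref{thm:complexity}). Up to universal constants, the number of gradient evaluations needed for an equilibrium $L^2$-error $\varepsilon$ at time $(8L)^{-1/2}$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
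\begin{tabular}{l|cc}
 & deterministic, one-to-one & randomized\\ \hline
bias allowed & $d^{1/3}\varepsilon^{-2/3}$ & $d^{1/3}\varepsilon^{-2/3}$\\
exactly invariant & impossible & $d^{1/3}\varepsilon^{-2/3}+d^{1/2}$
\end{tabular}
\end{center}

Two limitations should be noted. Our accuracy bounds are averages over $\BG$, while the sMC bound of \cite{BM} holds from each initial condition. Also, these are results about time integration. If only an approximate sample from a strongly log-concave target is wanted, fewer than $d^{1/2}$ gradient evaluations suffice \cite{BM,prox,cloud,OAI}.

\subsection{Organization of the Paper}

Section~\ref{sec:main} defines uHMC with bV time integration and states the results on bias, accuracy and complexity. Section~\ref{sec:proofs} contains the remaining proofs.

\section{uHMC with bV time integration}\label{sec:main}

\subsection{Notation}

The exact flow is denoted by $\varphi_t(x,v)=(q_t,p_t)$, so that $\dot q_t=p_t$ and $\dot p_t=F(q_t)$. Phase space carries the norm $|(x,v)|^2=L|x|^2+|v|^2$. For matrices, $|\cdot|$ is the operator norm. We write $\|\cdot\|_k$ for the $L^k$-norm of a random vector, or for the $L^k(\mu)$-norm of a function on $\R^d$. The standard Gaussian measure on $\R^k$ is $\gamma_k$. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

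\subsection{Definition of the uHMC Algorithm with bV time integration}

Fix $(x,v)$, let $\ell,y,z_*$ be as in Algorithm~\ref{alg}, and define the residual force
\begin{equation}\label{eq:r}
r(z)=\ell\big(F(y+\ell z)-F(y)\big),\qquad |r(z)|\le L\ell^2|z| .
\end{equation}
The \emph{half-turn process} $(z_\theta,w_\theta)$ starts from $z_0=-v$ and an independent $w_0\sim\gamma_d$. Between jumps it follows the rotation
\begin{equation}\label{eq:rot}
\frac{dz}{d\theta}=w,\qquad \frac{dw}{d\theta}=z_*-z .
\end{equation}
Jumps with mark $G$ occur with intensity $(G-w\cdot r(z))^+\gamma_1(dG)\,d\theta$, and they act by \eqref{eq:impulse}. The quantity $R$ is constant along \eqref{eq:rot}, and $|w\cdot r(z)|\le R$ by \eqref{eq:r}. Hence Algorithm~\ref{alg} simulates this process exactly, by thinning. The law of $G$ in Step 3 is a mixture of a Rayleigh and a Gaussian distribution.

\begin{definition}[uHMC with bV time integration]
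A bV step sends $(x,v)$ to $(y+\ell z_\pi,z_\pi)$. Let $\tilde Z_k=(\tilde Q_k,\tilde P_k)$ be the state after $k$ steps, each with fresh randomness. Given $T>0$ with $n=T/h\in\mathbb N$, the uHMC transition kernel $\mathsf P(x,\cdot)$ is the law of $\tilde Q_n$ when $\tilde Z_0=(x,v)$ and $v\sim\gamma_d$.
\end{definition}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The function $U:\R^d\to\R$ is continuously differentiable, $\nabla U$ is $L$-Lipschitz, and $e^{-U}$ is integrable.
\end{assumption}

This assumption is in force throughout. Convexity is not needed for invariance or for accuracy.

\subsection{Asymptotic Bias}

\begin{theorem}[Exact Invariance]\label{thm:inv}
For every $h>0$ and every $(x,v)$, the bV step terminates almost surely. If $(x,v)\sim\BG$, then its output satisfies
\begin{equation}\label{eq:gdb}
\big((x,v),(x',v')\big)\ \overset{\rm law}{=}\ \big((x',-v'),(x,-v)\big),
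\end{equation}
and in particular $(x',v')\sim\BG$. If also $Lh^2\le1$, the step uses at most $3+4Lh^2d$ gradient evaluations on average.
\end{theorem}

The proof is in Sections~\ref{sec:inv} and~\ref{sec:apriori}. In the terminology of \cite[Appendix A]{BM}, \eqref{eq:gdb} says that the integrator is adjustable and that its Metropolis filter would never reject.

\begin{corollary}[Zero Asymptotic Bias]\label{cor:bias}
Let $LT^2\le1/8$ and $T/h\in\mathbb N$. Then $\mu$ is the unique invariant probability measure of $\mathsf P$, and $\nu\mathsf P^m\to\mu$ in total variation for every initial law $\nu$ with a density.
\end{corollary}

\begin{proof}
Invariance follows from Theorem~\ref{thm:inv}. From any $(x,v)$, with positive probability no impulse occurs in $n$ steps. The output is then the position Verlet endpoint $Q(x,v)$.

Consider two Verlet trajectories from $x$ with initial velocities $v_1,v_2$, and let $\delta$ be the largest distance between their velocities. Their positions stay within $T\delta$ of each other, so the velocity difference changes by at most $LT^2\delta\le\delta/8$. Thus $\delta\le\frac87|v_1-v_2|$, and $v\mapsto Q(x,v)-Tv$ is $(T/7)$-Lipschitz. It follows that $v\mapsto Q(x,v)$ is Lipschitz and onto.

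Therefore $\mathsf P(x,A)>0$ for all $x$ whenever $\mu(A)>0$, and $\mathsf P$ is $\mu$-irreducible and aperiodic. Such a kernel has no other invariant law, and it converges in total variation from $\mu$-almost every point \cite[Theorem 1]{Ti}.
\end{proof}

\subsection{$L^2$-Accuracy}

The main tool says that the gradient of a small, rapidly varying function averages out along an equilibrium trajectory.

\begin{lemma}[Dimension-Free Velocity Averaging]\label{lem:avg}
Let $LT^2\le1/8$ and $(q_0,p_0)\sim\BG$. Let $f_t(x)$ be measurable in $t$ and locally Lipschitz in $x$, with both integrals on the right side below finite. Then
\[
\E\left|\int_0^T\nabla f_t(q_t)\,dt\right|^2\ \le\ 2\pi\left(\int_0^T\|f_t\|_2^2\,dt\right)^{1/2}\left(\int_0^T\|\nabla f_t\|_2^2\,dt\right)^{1/2}.
\]
\end{lemma}

A gain of half a derivative is familiar from the averaging lemmas of kinetic theory \cite{GLPS}. Here it holds in the presence of an arbitrary Lipschitz potential force, with a constant that does not depend on $d$. The proof, in Section~\ref{sec:avg}, combines the classical fluctuation--dissipation identity \cite{Ku} with the Hilbert transform in time.

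\begin{theorem}[$L^2$-Accuracy of bV]\label{thm:acc}
Let $LT^2\le1/8$, $n=T/h\in\mathbb N$ and $Lh^2d\le1$. If $\tilde Z_0\sim\BG$, then
\begin{equation}\label{eq:acc}
\max_{k\le n}\big\|\tilde Z_k-\varphi_{kh}(\tilde Z_0)\big\|_2\ \le\ C\,d^{1/2}\,(L^{1/2}h)^{3/2}.
\end{equation}
\end{theorem}

\begin{theorem}[$L^2$-Accuracy of Verlet]\label{thm:verlet}
Let $LT^2\le1/8$ and $T/h\in\mathbb N$. Started from $\BG$, the position and velocity Verlet integrators also satisfy \eqref{eq:acc}, with no further condition on $h$.
\end{theorem}

These theorems are proved in Sections~\ref{sec:acc} and~\ref{sec:verlet}.

\begin{remark}
Suppose that $U$ is $K$-strongly convex, and put $c=KT^2/6$. For $LT^2\le1/8$, the map $x\mapsto q_T(x,v)$ is $(1-c)$-Lipschitz \cite{BM,CV}. If $\nu\le M\mu$, then $\nu\mathsf P^m\le M\mu$ for every $m$, by invariance. Under the hypotheses of Theorem~\ref{thm:acc}, a synchronous coupling with stationary exact HMC therefore gives the $L^2$-Wasserstein bound
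\[
\mathcal W^2(\nu\mathsf P^m,\mu)\le e^{-cm}\,\mathcal W^2(\nu,\mu)+CM^{1/2}c^{-1}d^{1/2}L^{1/4}h^{3/2}.
\]
This has the same form as the guarantee for sMC in \cite{BM}. Here, however, the left side tends to zero at fixed $h$, by Corollary~\ref{cor:bias} and uniform integrability. We do not prove a rate for this last convergence.
\end{remark}

\subsection{Complexity}

Fix $T=(8L)^{-1/2}$, and let $\mathcal U$ be the class of $L$-gradient Lipschitz, $(L/4)$-strongly convex potentials on $\R^d$. An \emph{integrator} is any measurable algorithm that receives $(x,v)$ and an independent random seed, makes finitely many adaptive queries to $\nabla U$, and returns a point $(x',v')$.

Take $(x,v)\sim\BG$. The \emph{error} of an integrator is $\sup_{U\in\mathcal U}\|(x',v')-\varphi_T(x,v)\|_2$. Its \emph{cost} is the supremum over $\mathcal U$ of the mean number of queries, or $1$ if that is larger. It is \emph{exact} if $(x',v')\sim\BG$ for all $U\in\mathcal U$.

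\begin{theorem}[Optimal Complexity]\label{thm:complexity}
There is a universal $c_0>0$ such that the following hold for all $d$ and all $0<\varepsilon\le c_0d^{1/2}$. Orders are understood up to universal constants.
\begin{enumerate}
\item[(i)] The least cost of an integrator with error at most $\varepsilon$ is of order $d^{1/3}\varepsilon^{-2/3}$. Verlet attains it.
\item[(ii)] The least cost of an exact integrator with error at most $\varepsilon$ is of order $d^{1/3}\varepsilon^{-2/3}+d^{1/2}$. The bV integrator attains it.
\item[(iii)] A deterministic integrator with error at most $\varepsilon$, whose map $(x,v)\mapsto(x',v')$ is one-to-one for each $U\in\mathcal U$, is not exact.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorems~\ref{thm:inv}, \ref{thm:acc} and~\ref{thm:verlet} by taking $n$ to be a large multiple of the stated cost. The lower bounds are proved in Section~\ref{sec:lower}.

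\section{Proofs}\label{sec:proofs}

Multiplying position and time by $L^{1/2}$ reduces every statement to the case $L=1$, which we assume from now on. We write $O_k(a)$ for a random quantity with $L^k$-norm at most $Ca$.

\subsection{Proof of Exact Invariance}\label{sec:inv}

Fix $y$. With $\mathbf n=(-r(z),1)\in\R^{d+1}$, we have $G-w\cdot r=\mathbf n\cdot(w,G)$. The impulse \eqref{eq:impulse} is the $w$-component of the reflection $\mathcal R$ of $(w,G)$ in the hyperplane $\mathbf n^\perp$. Let $j(z;w,dw')$ be the jump kernel, and let $\lambda(z,w)=\int(G-w\cdot r)^+\gamma_1(dG)$ be its total mass.

The function $V=|z-z_*|^2+|w|^2$ is constant between jumps, and a jump increases it by at most $G^2$. Its mean rate of increase is thus at most
\[
\int(G^++R)\,G^2\,\gamma_1(dG)\le 1+\ell^2(V+|z_*|^2).
\]
All event rates are bounded on sublevel sets of $V$. Stopping at the exit from such a set and applying Gr\"onwall's inequality shows that there is no explosion.

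Let $\mathcal G=\N(z_*,I_d)\otimes\gamma_d$ and $W(z)=U(y+\ell z)+z_*\cdot z$, so that $\nabla W=-r$. Define the probability measure
\[
\nu_y\ \propto\ e^{-W(z)}\,\mathcal G(dz\,dw)\ \propto\ \exp\big(-U(y+\ell z)-|z|^2/2-|w|^2/2\big)\,dz\,dw .
\]
We use two properties of the jumps.
\begin{enumerate}
\item[(a)] By the symmetry of $\gamma_1$, $\lambda(z,w)-\lambda(z,-w)=-w\cdot r=w\cdot\nabla W(z)$.
\item[(b)] The measure $\gamma_d(dw)\,j(z;w,dw')$ is invariant under $(w,w')\mapsto(-w',-w)$. Indeed, $-\mathcal R$ is an involution that preserves both $\gamma_{d+1}$ and the function $\mathbf n\cdot(w,G)$.
\end{enumerate}

Fix $\Theta>0$ and $k\ge0$. Define a measure $\mathfrak m_k$ on paths with $k$ jumps in $[0,\Theta]$ as follows. The initial point has law $\mathcal G$, the ordered jump times carry Lebesgue measure, and the path alternates between the rotation \eqref{eq:rot} and the kernel $j$. The rotation preserves $\mathcal G$ and is reversed by $w\mapsto-w$. Together with (b), this shows that $\mathfrak m_k$ is invariant under the reversal
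\[
(z_\theta,w_\theta)_{\theta\le\Theta}\mapsto(z_{\Theta-\theta},-w_{\Theta-\theta})_{\theta\le\Theta}.
\]
On the event of $k$ jumps, the process started from $\nu_y$ has a density with respect to $\mathfrak m_k$ that is proportional to
\[
\exp\Big(-W(z_0)-\int_0^\Theta\lambda(z_\theta,w_\theta)\,d\theta\Big)
\overset{\rm(a)}{=}
\exp\Big(-W(z_\Theta)-\int_0^\Theta\lambda(z_\theta,-w_\theta)\,d\theta\Big).
\]
The density is therefore invariant under reversal too. Summing over $k$, so is the law of the path. Hence $\nu_y$ is stationary, and the pair $(z_0,z_\pi)$ is exchangeable.

Now let $(x,v)\sim\BG$. Since $(x,-v)=(y+\ell z_0,z_0)$, the conditional law of $(z_0,w_0)$ given $y$ is $\nu_y$. Since $(x',v')=(y+\ell z_\pi,z_\pi)$, exchangeability gives \eqref{eq:gdb}. Stationarity gives
\begin{equation}\label{eq:stat}
(y+\ell z_\theta,\ z_\theta,\ w_\theta)\sim\mu\otimes\gamma_d\otimes\gamma_d\qquad\text{for every }\theta .
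\end{equation}
The cost bound is verified after the next lemma.

\subsection{A priori upper bounds}\label{sec:apriori}

Let $(q_0,p_0)\sim\BG$. By Rademacher's theorem, stationarity and Fubini's theorem, almost surely $\nabla U$ is differentiable at $q_t$ for almost every $t$. The function $t\mapsto U(q_t)$ then has a locally Lipschitz derivative, and
\begin{equation}\label{eq:Lambda}
\frac{d}{dt}U(q_t)=p_t\cdot\nabla U(q_t),\qquad \frac{d^2}{dt^2}U(q_t)=\Lambda_t:=p_t\cdot\nabla^2U(q_t)p_t-|\nabla U(q_t)|^2 .
\end{equation}
Both terms of $\Lambda_t$ may be of order $d$, but their difference is of order $d^{1/2}$. The following bounds are standard.

\begin{lemma}\label{lem:apriori}
We have $\|F\|_2\le d^{1/2}$, $\|F\|_4\lesssim d^{1/2}$ and $\|\Lambda_t\|_2\le2d^{1/2}$.
\end{lemma}

\begin{proof}
The inequality $U(x-a)\le U(x)-a\cdot\nabla U(x)+|a|^2/2$ gives $\int e^{a\cdot\nabla U}d\mu\le e^{|a|^2/2}$. Expanding at $a=0$ proves the first bound. Averaging over $a\sim\N(0,I_d/(2d))$ gives $\int e^{|F|^2/(4d)}d\mu\le\sqrt2$, which proves the second.

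For a smooth, compactly supported vector field $u$, two integrations by parts yield the Bochner identity
\[
\int(\operatorname{div}u-u\cdot\nabla U)^2\,d\mu=\int\big(\operatorname{tr}((Du)^2)+u\cdot\nabla^2U\,u\big)\,d\mu .
\]
It extends to $u=\nabla U$ by cutoff and mollification, because $\nabla U$ is Lipschitz and lies in $L^4(\mu)$. Hence $\|\Delta U-|\nabla U|^2\|_2^2\le2d$. Given $q_t$, the variable $\Lambda_t$ has mean $\Delta U-|\nabla U|^2$ and variance $2\operatorname{tr}((\nabla^2U)^2)\le2d$.
\end{proof}

For $h\le1$, the lemma gives $\|z_*\|_2\le\ell(1+\ell)d^{1/2}\le\frac34d^{1/2}$. By \eqref{eq:stat}, at each $\theta$,
\[
\E R\le\frac{h^2d}{4}\Big(\frac{49}{16}+1+\frac9{16}\Big)\le\frac65h^2d .
\]
The mean number of gradient evaluations is $1+\int_0^\pi((2\pi)^{-1/2}+\E R)\,d\theta\le3+4h^2d$. This completes the proof of Theorem~\ref{thm:inv}.

The next lemma supplies the functions to which Lemma~\ref{lem:avg} will be applied.

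\begin{lemma}\label{lem:smooth}
Let $\sigma\ge0$ satisfy $\sigma^2d\le1$. Put $U_\sigma(x)=\int U(x+\sigma v)\gamma_d(dv)$ and
\[
f=U_\sigma-U-\tfrac12\sigma^2|\nabla U|^2 .
\]
Then $\|\nabla f\|_2\lesssim\sigma d^{1/2}$ and $\|f\|_2\lesssim\sigma^2d^{1/2}$.
\end{lemma}

\begin{proof}
The first bound follows from $|\nabla U_\sigma-\nabla U|\le\sigma d^{1/2}$ and $\|\nabla^2U\,\nabla U\|_2\le d^{1/2}$.

For the second, start the exact flow from $(x,v)\sim\BG$. By \eqref{eq:Lambda} and Lemma~\ref{lem:apriori},
\[
U(q_\sigma)-U(x)=\sigma v\cdot\nabla U(x)+O_2(\sigma^2d^{1/2}).
\]
Moreover,
\[
q_\sigma-(x+\sigma v)=\int_0^\sigma(\sigma-t)F(q_t)\,dt=\tfrac12\sigma^2F(x)+O_4(\sigma^3d^{1/2}).
\]
The average of $F$ over the segment from $x+\sigma v$ to $q_\sigma$ is $F(x)+O_4(\sigma d^{1/2})$. By H\"older's inequality,
\[
U(x+\sigma v)-U(q_\sigma)=\tfrac12\sigma^2|F(x)|^2+O_2(\sigma^3d).
\]
Add the two expansions of $U$, use $\sigma^3d\le\sigma^2d^{1/2}$, and take the conditional expectation given $x$.
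\end{proof}

\subsection{Proof of Velocity Averaging}\label{sec:avg}

Let $(q_0,p_0)\sim\BG$ and $T^2\le1/8$. Consider a trajectory along which $\nabla U$ is differentiable for almost every $t$. By dominated convergence and Gr\"onwall's inequality, the flow is differentiable in the initial data along this trajectory. The matrices $\sX_t=\partial q_t/\partial q_0$ and $\sY_t=\partial q_t/\partial p_0$ solve
\begin{equation}\label{eq:var}
\ddot u_t=-\nabla^2U(q_t)\,u_t .
\end{equation}
In particular, they and their first two time derivatives are bounded by $C$ on $[0,T]$. Because the flow is symplectic,
\begin{equation}\label{eq:J}
J(s,t):=\frac{\partial q_t}{\partial p_s}=\sY_t\sX_s^\top-\sX_t\sY_s^\top .
\end{equation}
Define $\Gamma(s,t)=J(s,t)/(t-s)$ for $s\ne t$, and $\Gamma(s,s)=I$. We first show that the quadratic form with kernel $\Gamma$ controls time integrals.

\begin{lemma}\label{lem:absorb}
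Let $(A_t)_{t\le T}$ be a right-continuous $\R^d$-valued process with $A_0=0$ and square integrable total variation. Then
\[
\sup_{S\le T}\E|A_S|^2\ \le\ 2\sup_{S\le T}\ \E\iint_{(0,S]^2}dA_t\cdot\Gamma(s,t)\,dA_s .
\]
\end{lemma}

\begin{proof}
As functions of $t$, the matrices $J$ and $-\partial_sJ$ solve \eqref{eq:var}, with data $(0,I)$ and $(I,0)$ at $t=s$. Put $N=J-(t-s)I$ and $u=|t-s|$. Comparison with the scalar equation $\ddot a=a$ gives
\[
|N|\le\sinh u-u,\qquad|\partial_sN|,\ |\partial_tN|\le\cosh u-1,\qquad|\partial_s\partial_tN|\le\sinh u .
\]
Let $M=\Gamma-I=N/(t-s)$. Since $u^2\le1/8$,
\begin{align*}
|\partial_sM|,\ |\partial_tM|&\le\frac{\cosh u-1}{u}+\frac{\sinh u-u}{u^2}\le0.7\,u,\\
|\partial_s\partial_tM|&\le\frac{\sinh u}{u}+2\,\frac{\cosh u-1}{u^2}+2\,\frac{\sinh u-u}{u^3}\le2.5 .
\end{align*}
So $M$ and its first derivatives vanish on the diagonal, and $\partial_sM$ is Lipschitz in $t$ across it. Integration by parts in both variables gives
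\begin{align*}
\iint_{(0,S]^2}dA_t\cdot\Gamma\,dA_s
={}&|A_S|^2-\int_0^SA_S\cdot\partial_sM(s,S)A_s\,ds-\int_0^SA_t\cdot\partial_tM(S,t)A_S\,dt\\
&+\int_0^S\!\!\int_0^SA_t\cdot\partial_s\partial_tM(s,t)A_s\,ds\,dt .
\end{align*}
Let $a_*=\sup_{t\le T}\E|A_t|^2<\infty$. The last three terms have total expectation at most $(0.7+2.5)S^2a_*\le a_*/2$ in absolute value. Taking the supremum over $S$ proves the claim.
\end{proof}

Next, $p_s$ is standard Gaussian and independent of $q_s$. Let $u\in L^2(\mu)$ be a vector field. Let $\beta$ be a locally Lipschitz function of $(q_s,p_s)$ such that $\beta$ and $\nabla_{p_s}\beta$ are square integrable. Gaussian integration by parts gives
\begin{equation}\label{eq:fdt}
\E\big[(p_s\cdot u(q_s))\,\beta\big]=\E\big[u(q_s)\cdot\nabla_{p_s}\beta\big].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Put $g_t=\nabla f_t(q_t)$, $\alpha_t=p_t\cdot g_t$ and $\beta_t=f_t(q_t)$. Then $\|\alpha_t\|_2=\|\nabla f_t\|_2$ and $\|\beta_t\|_2=\|f_t\|_2$. Since $\nabla_{p_s}\beta_t=J(s,t)^\top g_t$ almost surely, \eqref{eq:fdt} gives
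\[
\E\big[g_t\cdot\Gamma(s,t)g_s\big]=\frac{\E[\alpha_s\beta_t]}{t-s}\qquad\text{for almost all }(s,t).
\]
Integrate over $\{(s,t)\in[0,S]^2:|t-s|>\delta\}$ and let $\delta\to0$. The left side converges by dominated convergence. The truncations of the kernel $1/(t-s)$ converge strongly on $L^2(dt\otimes\mathbb P)$ to $\pi$ times the Hilbert transform in time, which is an isometry. Hence
\[
\E\iint_{[0,S]^2}g_t\cdot\Gamma(s,t)g_s\,ds\,dt\le\pi\Big(\int_0^T\|\alpha_t\|_2^2\,dt\Big)^{1/2}\Big(\int_0^T\|\beta_t\|_2^2\,dt\Big)^{1/2}.
\]
Now apply Lemma~\ref{lem:absorb} to $A_t=\int_0^tg_s\,ds$.
\end{proof}

\subsection{Proof of $L^2$-Accuracy of the bV Integrator}\label{sec:acc}

Let $\sigma(t)=\sqrt{t(h-t)}$ on $[0,h]$, extended with period $h$. Put $F_t=-\nabla U_{\sigma(t)}$, which is $1$-Lipschitz, and define the defect
\[
D(x,v)=\int_0^h(F_t-F)\big(q_t(x,v)\big)\,dt .
\]

\begin{lemma}[One Step]\label{lem:step}
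Let $h^2d\le1$ and $(x,v)\sim\BG$. The output of a bV step satisfies
\[
(x',v')=\varphi_h(x,v)+\big(0,\,D(x,v)+\zeta\big)+O_2(h^3d^{1/2}),
\]
where $\E[\zeta\mid x,v]=0$ and $\|\zeta\|_2\lesssim h^2d^{1/2}$.
\end{lemma}

\begin{proof}
Write $r=r(z_\theta)$ and $a=w_\theta\cdot r$. The impulses have compensator $r\,\psi(a)(1+|r|^2)^{-1}d\theta$, where
\[
\psi(a)=2\int\big((G-a)^+\big)^2\gamma_1(dG).
\]
We have $\psi(0)=1$ and $|\psi'(a)|\le2+4|a|$. Since $z_*+r=\ell F(y+\ell z_\theta)$, it follows that
\[
dw_\theta=\big(-z_\theta+\ell F(y+\ell z_\theta)+b_\theta\big)\,d\theta+d\mathcal M_\theta,\qquad|b_\theta|\le|r|\,\big(2|a|+2a^2+|r|^2\big),
\]
where $\mathcal M$ is the compensated sum of the impulses.

By \eqref{eq:r} and \eqref{eq:stat}, $\|r\|_6\lesssim h^2d^{1/2}\le1$, and $a$ has law $\N(0,|r|^2)$ given $(y,z_\theta)$. Consequently
\[
\|b_\theta\|_2\lesssim h^4d\le h^3d^{1/2},\qquad
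\E|\mathcal M_\pi|^2\le4\int_0^\pi\E\Big[|r|^2\!\int\big((G-a)^+\big)^3\gamma_1(dG)\Big]d\theta\lesssim h^4d .
\]

Let $z^\circ_\theta=-v\cos\theta+w_0\sin\theta$. By variation of parameters,
\begin{equation}\label{eq:vop}
z_\theta=z_\theta^\circ+\int_0^\theta\sin(\theta-\phi)\Big[\big(\ell F(y+\ell z_\phi)+b_\phi\big)\,d\phi+d\mathcal M_\phi\Big].
\end{equation}
By \eqref{eq:stat} and Lemma~\ref{lem:apriori}, $z_\theta=z_\theta^\circ+O_2(hd^{1/2})$. Inserting this back into \eqref{eq:vop} at $\theta=\pi$ gives
\begin{equation}\label{eq:vprime}
v'=v+\ell\int_0^\pi F(y+\ell z_\theta^\circ)\sin\theta\,d\theta+\int_0^\pi\sin\theta\,d\mathcal M_\theta+O_2(h^3d^{1/2}).
\end{equation}

Let $\zeta$ be the sum of the two integral terms in \eqref{eq:vprime}, minus its conditional mean given $(x,v)$. That sum equals $hF(x)+O_2(h^2d^{1/2})$, so $\|\zeta\|_2\lesssim h^2d^{1/2}$. The martingale term has conditional mean zero. In the other term, substitute $t=\ell(1-\cos\theta)$, so that
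\[
dt=\ell\sin\theta\,d\theta,\qquad y+\ell z^\circ_\theta=x+tv+\sigma(t)w_0 .
\]
Since $q_t=x+tv+O_2(h^2d^{1/2})$, its conditional mean is
\[
\int_0^hF_t(x+tv)\,dt=\int_0^hF_t(q_t)\,dt+O_2(h^3d^{1/2})=p_h-v+D(x,v)+O_2(h^3d^{1/2}).
\]
This proves the claim for the velocity. For the position, both $x'=x+hv+\ell(v'-v)$ and $q_h$ equal $x+hv+\frac12h^2F(x)+O_2(h^3d^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $Z_k=\varphi_{kh}(\tilde Z_0)$. The map $\Xi=\varphi_h-\mathrm{id}+(0,D)$ is $Ch$-Lipschitz. By Theorem~\ref{thm:inv}, every $\tilde Z_i$ has law $\BG$, so Lemma~\ref{lem:step} applies at every step. Summing over $i<k\le n$,
\[
\tilde Z_k-Z_k=\sum_{i<k}\big(\Xi(\tilde Z_i)-\Xi(Z_i)\big)+\Big(0,\ \sum_{i<k}D(Z_i)+\sum_{i<k}\zeta_i\Big)+O_2(h^2d^{1/2}).
\]
The $\zeta_i$ are martingale differences, so their sum is $O_2(h^{3/2}d^{1/2})$.

Let $f_t$ be the function of Lemma~\ref{lem:smooth} with $\sigma=\sigma(t)\le h$. Then
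\[
\sum_{i<k}D(Z_i)=-\int_0^{kh}\nabla f_t(q_t)\,dt-\int_0^{kh}\sigma(t)^2\,\nabla^2U(q_t)\nabla U(q_t)\,dt .
\]
The second integral is $O_2(h^2d^{1/2})$. By Lemmas~\ref{lem:avg} and~\ref{lem:smooth}, the first has mean square at most $C\,h^2d^{1/2}\cdot hd^{1/2}=Ch^3d$. Thus
\begin{equation}\label{eq:gronwall}
\|\tilde Z_k-Z_k\|_2\le Ch\sum_{i<k}\|\tilde Z_i-Z_i\|_2+Ch^{3/2}d^{1/2},
\end{equation}
and the discrete Gr\"onwall inequality gives \eqref{eq:acc}.
\end{proof}

\subsection{Proof of $L^2$-Accuracy of the Verlet Integrator}\label{sec:verlet}

Let $s_k=(k+\frac12)h$. For $\tau\in[0,h/2]$ and a function $u$ of time, write
\[
\delta_ku=u(s_k+\tau)+u(s_k-\tau)-2u(s_k).
\]
Along the exact equilibrium trajectory, let $g_k=g_k(\tau)=\delta_k\nabla U(q)$. We claim that
\begin{equation}\label{eq:claim}
\Big\|h\sum_{k<m}g_k(\tau)\Big\|_2\lesssim h^{3/2}d^{1/2}\qquad\text{for all }m\le n\text{ and }\tau\le h/2 .
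\end{equation}

Put $\alpha_k=\delta_k(p\cdot\nabla U(q))$ and $\beta_k=\delta_kU(q)$. By Lipschitz continuity, \eqref{eq:Lambda} and Lemma~\ref{lem:apriori},
\[
\|g_k\|_2+\|\alpha_k\|_2\lesssim hd^{1/2},\qquad\|\beta_k\|_2\lesssim h^2d^{1/2}.
\]
Write $\delta_k(\sX^\top\nabla U(q))=\sX_{s_k}^\top g_k+a_k$, where
\[
a_k=(\delta_k\sX)^\top\nabla U(q_{s_k})+\sum_\pm(\sX_{s_k\pm\tau}-\sX_{s_k})^\top\big(\nabla U(q_{s_k\pm\tau})-\nabla U(q_{s_k})\big)=O_2(h^2d^{1/2}).
\]
In the same way, $\delta_k(\sY^\top\nabla U(q))=\sY_{s_k}^\top g_k+b_k$ with $b_k=O_2(h^2d^{1/2})$.

Apply \eqref{eq:fdt} with $u=\nabla U$ and $\beta=\beta_k$ at the three times that enter $\delta_j$. By \eqref{eq:J},
\[
\E[\alpha_j\beta_k]=\E\Big[(\sY_{s_k}^\top g_k+b_k)\cdot(\sX_{s_j}^\top g_j+a_j)-(\sX_{s_k}^\top g_k+a_k)\cdot(\sY_{s_j}^\top g_j+b_j)\Big].
\]
The terms with no factor $a$ or $b$ add up to $\E[g_k\cdot J(s_j,s_k)g_j]$. This expectation is therefore a sum of seven terms of the form $\pm\E[u_k\cdot u_j']$. In each, $u_k$ depends only on the index $k$, $u'_j$ depends only on $j$, and $\max_k\|u_k\|_2\max_j\|u_j'\|_2\lesssim h^3d$.

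Hilbert's inequality \cite{MV}, which extends coordinatewise to any Hilbert space, states that
\[
\Big|\sum_{j\ne k}\frac{\E[u_k\cdot u_j']}{k-j}\Big|\le\pi\Big(\sum_k\|u_k\|_2^2\Big)^{1/2}\Big(\sum_j\|u_j'\|_2^2\Big)^{1/2}.
\]
Hence, with all indices less than $m$,
\[
h^2\sum_{j,k}\E\big[g_k\cdot\Gamma(s_j,s_k)g_j\big]=h^2\sum_k\E|g_k|^2+h\sum_{j\ne k}\frac{\E[g_k\cdot J(s_j,s_k)g_j]}{k-j}\lesssim mh^4d\le h^3d .
\]
Lemma~\ref{lem:absorb} with $A_t=h\sum_{s_k\le t}g_k$ now gives \eqref{eq:claim}.

Let $\Phi$ be either Verlet map, so that $\Phi-\mathrm{id}$ is $Ch$-Lipschitz. Along the exact trajectory,
\[
\Phi(Z_k)-Z_{k+1}=(0,e_k)+O_2(h^3d^{1/2}),
\]
where $e_k$ is the quadrature error for $\int_{kh}^{(k+1)h}F(q_t)\,dt$. Position Verlet uses the midpoint rule, for which $e_k=\int_0^{h/2}g_k(\tau)\,d\tau$. Velocity Verlet uses the trapezoidal rule, for which $e_k=\int_0^{h/2}g_k(\tau)\,d\tau-\frac h2g_k(h/2)$. In both cases \eqref{eq:claim} gives $\sum_{k<m}e_k=O_2(h^{3/2}d^{1/2})$. So \eqref{eq:gronwall} holds for the Verlet iterates, and Theorem~\ref{thm:verlet} follows. \qed

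\subsection{Proof of the Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(i)]
We use Bakhvalov's classical method of bumps with random signs; compare \cite{CLW}. Let the cost be $N\ge1$.

First take $d=1$. Divide $[0,1/10]$ into $m$ intervals $I_j$ of length $\delta=1/(10m)$. For independent uniform signs $\epsilon_j$, define $U\in\mathcal U$ by
\[
U(0)=0,\qquad U'(x)=\frac x2+\frac14\sum_{j=1}^m\epsilon_j\operatorname{dist}(x,\R\setminus I_j).
\]
On $E=[-1/10,0]\times[1,2]$, the density of $\BG$ is bounded below by a universal constant. If the input is drawn uniformly from $E$ instead, it is independent of the signs, and the mean number of queries and the mean square error grow by at most a universal factor $C_1$.

From $E$, the bound $|F(q)|\le\frac34|q|$ gives $|q_t|\le1$ and $0.7\le p_t\le3$ on $[0,T]$. In particular, $q_T>1/10$. With $H_0(x,v)=x^2/4+v^2/2$, conservation of energy yields
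\[
H_0(x,v)-H_0(q_T,p_T)=\frac{\delta^2}{16}\sum_{j=1}^m\epsilon_j .
\]
Project the output onto $[0,1]\times[0,3]$, where $H_0$ is Lipschitz. Through this identity we obtain an estimate of $\sum_j\epsilon_j$ whose error is at most $C\delta^{-2}|(x',v')-(q_T,p_T)|$.

Given the input, the seed and the oracle answers, the signs of the unqueried intervals are still independent and uniform. So every estimate of $\sum_j\epsilon_j$ has mean square error at least $m-C_1N$. For $m=\lceil2C_1N\rceil$, the mean square error of the integrator, averaged over the signs, is therefore $\gtrsim\delta^4m\gtrsim N^{-3}$.

For general $d$, let $U$ be a sum of independent copies of this potential, one for each coordinate. Fix a coordinate, and regard the other potentials and initial conditions as part of the seed. This gives a one-dimensional integrator with the same number of queries. Summing over coordinates, $\varepsilon^2\gtrsim dN^{-3}$.
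\end{proof}

The last two parts hide a step in the potential. Let $U_0(x)=|x|^2/4$, with target $\mu_0$. Under $U_0$, the displacement $q_T-x$ is Gaussian with covariance $4(1-\cos\frac14)I_d$. If $c_0$ is small enough, Markov's inequality shows that an integrator with error at most $c_0d^{1/2}$ satisfies
\begin{equation}\label{eq:moves}
\mathbb P\big(|x'-x|\ge c_1d^{1/2}\big)\ge\tfrac12\qquad\text{under }U_0,
\end{equation}
for a universal $c_1>0$.

Fix $a\in\R^d$, radii $0<\rho<\rho'\le2\rho$, and a height $0<M\le(\rho'-\rho)^2/16$. Let $V$ be radial about $a$, equal to $M$ for $|x-a|\le\rho$ and to $0$ for $|x-a|\ge\rho'$. In between, let it be the $C^1$ interpolation by two congruent parabolic arcs. Then $\nabla V$ is $\frac14$-Lipschitz, so $U_0+V\in\mathcal U$.

Call a run \emph{blind} if $|x-a|\ge\rho'$, $|x'-a|\le\rho$, and no query lies in the open shell between the two radii. A run that is blind under $U_0$ is identical under $U_0+V$. The weight $e^{-H}$ of its input is unchanged, while the weight of its output is multiplied by $e^{-M}$.

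\begin{proof}[Proof of Theorem~\ref{thm:complexity}(ii)]
Exactness for $U_0+V$ implies that, under $U_0$,
\[
\mathbb P(\text{blind},\ x'\in A)\le e^{-M}\mu_0(A)
\]
for every Borel subset $A$ of the inner ball. Partition $\R^d$ into countably many cells $A_i$, each within distance $6$ of a point $a_i$. For an integer $k\ge1$, apply the inequality with $a=a_i$, $A=A_i$, $\rho=6k$, $\rho'=6k+6$ and $M=2$, and sum over $i$. The run is then blind for the $k$-th shell around the cell of $x'$ with probability at most $e^{-2}$.

By \eqref{eq:moves}, whenever $6k+12\le c_1d^{1/2}$, this shell contains a query with probability at least $\frac12-e^{-2}>\frac13$. The shells are disjoint, so the cost is $\gtrsim d^{1/2}$. Combine this with (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(iii)]
Suppose that the integrator is exact. Let $\Phi_0$ and $\Phi_V$ be its maps for $U_0$ and $U_0+V$. They preserve the corresponding unnormalized measures $e^{-H}dx\,dv$, which we call $m_0$ and $m_V$. Let $B$ be the set of inputs whose run is blind, so that $\Phi_V=\Phi_0$ on $B$. Then
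\[
m_0(B)=m_V(B)\le m_V(\Phi_0B)=e^{-M}m_0(\Phi_0B)=e^{-M}m_0(B),
\]
where the last equality uses that $\Phi_0$ is one-to-one. Hence $m_0(B)=0$.

A run with $x'\ne x$ makes finitely many queries, so it is blind for some rational $a,\rho,\rho'$. Thus $x'=x$ almost surely, which contradicts \eqref{eq:moves}.
\end{proof}

\end{document}
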